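\documentclass[11pt,fleqn,reqno]{article}

\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}[section]

\newcommand{\mlr}{\succsim^{MLRP}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tp}{\widetilde{p}}

\numberwithin{equation}{section}

\begin{document}

\title{Incentives and Disagreement under Moral Hazard:\\
A Short Proof for Adjacent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dumav, Khan and Rigotti (2021) state that when a principal shifts probability from one output level to another, the optimal wage rises at the former and falls at the latter. They assume two actions, three output levels, monotone likelihood ratios, exponential utility, and an interior contract at which both constraints bind. For adjacent output levels, I derive their result from one revealed-preference inequality and one linear identity, without solving for the contract or using exponential utility. For the only other pair, the lowest and highest outputs, an example shows that the statement is false. A second short argument, still for two actions and interior contracts, extends the result for adjacent outputs to any finite number of levels beyond three, whether or not the incentive constraint binds.
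\end{abstract}

\newpage

\section{Introduction}

In the moral hazard model of \citet{holmstrom} and \citet{grossman}, one probability distribution serves two purposes: the agent uses it to value a contract, and the principal uses it to compute the wage bill. Heterogeneous beliefs separate these roles. The agent's beliefs determine which contracts are feasible, while the principal's beliefs act as the prices at which she chooses among them. How do wages respond when these prices change? Must one solve for the contract to find out?

The main comparative statics result of \citet{dkr}, henceforth DKR, addresses the first question. Their Proposition~4 considers two actions ranked by the Monotone Likelihood Ratio Property (MLRP), three states, constant absolute risk aversion (CARA), and an interior contract at which both constraints bind. It says that if the principal moves probability from state $s'$ to state $s$, then the wage in $s$ falls and the wage in $s'$ rises. Their proof eliminates two multipliers and two wages, and then signs the terms of a nonlinear equation in the remaining wage.

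This paper replaces that calculation with two observations. Revealed preference implies that the wage in $s$ cannot rise relative to the wage in $s'$. The binding constraints imply that, if the states are adjacent, the two wages cannot move in the same direction. Together these facts sign both changes (Proposition~\ref{prop:main}). The first-order conditions are needed only to make the inequalities strict, and CARA is not needed at all.

The restriction to adjacent states is a necessary correction to the original statement. DKR carry out their calculation for states $2$ and $3$, and assert that every other pair can be treated analogously. This is false for states $1$ and $3$, whose wages always move together under strict MLRP. In Example~\ref{ex:counter}, which meets all their assumptions, a state becomes more likely in the principal's eyes and its wage goes up. Proposition~\ref{prop:main} covers every pair: it proves DKR's conclusion or shows that it fails as soon as the contract changes.

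DKR leave the case of more than three states open. Proposition~\ref{prop:many} settles it for two actions and adjacent states. It allows any differentiable, increasing and strictly concave utility, and requires the contracts to be interior but not the incentive constraint to bind.

The closest related work is DKR, and I know of no earlier proof of their Proposition~4 other than theirs. A later article, \citet{dkr25}, of which I have seen only the abstract, emphasizes their other second-best result, on the monotonicity of wages in output. I include a brief proof of that result for completeness. Earlier, \citet{delarosa} studied the incentive and wager effects of disagreement about the probability of success.

The tools are classical. Adding two optimality inequalities is the revealed-preference method of \citet{samuelson}. The restriction imposed by the constraints is an elementary case of the sign-change principles in \citet{karlin}, and comparing contracts through their crossings is familiar in agency theory; see, for example, \citet{jks}. Treating utility levels as the choice variables is due to \citet{grossman}. The contribution here is to apply these ideas to changes in the principal's beliefs.

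\section{Model}

There are $S\geq 3$ states, numbered in increasing order of output, and two actions, $H$ and $L$. Action $H$ costs the agent $c>0$, action $L$ costs nothing, and his outside option is worth $\bar u$. A risk-neutral principal wishes to implement $H$. Write
\[
\pi=\pi^A(H),\qquad \eta=\pi^A(L),\qquad p=\pi^P(H)
\]
for the agent's beliefs under the two actions and the principal's belief under $H$. All three have full support, and $\pi\neq\eta$.

The agent's utility $u$ is differentiable and strictly concave on an open interval $I$, with $u'>0$. A contract is a vector $w\in I^S$, so all contracts are interior. DKR's comparative statics concern the case $S=3$, $I=(0,\infty)$ and $u(x)=-e^{-x}$. As in their paper, the results describe optimal contracts whenever these exist.

\begin{dfn}
Write $f\mlr g$ when $f_t/g_t$ is nondecreasing in $t$. The ranking is \emph{strict} when this ratio is strictly increasing.
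\end{dfn}

Let $\ell_t=1-\eta_t/\pi_t$. Since $\sum_t\pi_t\ell_t=0$ and $\pi\neq\eta$, the numbers $\ell_t$ are not all equal. ``MLRP'' without qualification means $\pi\mlr\eta$, that is, $\ell_1\leq\dots\leq\ell_S$. It is assumed only where stated.

The change in beliefs to be studied replaces $p$ with the full-support distribution $\tp$ given by
\begin{equation}\label{eq:shift}
\tp_s=p_s+\varepsilon,\qquad \tp_{s'}=p_{s'}-\varepsilon,\qquad \tp_t=p_t\quad(t\neq s,s'),
\end{equation}
where $s\neq s'$ and $\varepsilon>0$. Because $p$ is arbitrary, comparing $p$ with $\tp$ covers any two points along a path of such reallocations. It therefore establishes monotonicity in $\varepsilon$.

\section{Symmetric Information}

The first best is a useful benchmark, although no later proof relies on it. With a contractible action, the principal minimizes $p\cdot w$ subject only to
\begin{equation}\label{eq:IR}
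\sum_t\pi_t u(w_t)\geq \bar u+c. \tag{IR}
\end{equation}
This constraint binds, and $p_t/(\pi_tu'(w_t))$ equals the same multiplier $\lambda$ in every state. The following is a version of part of DKR's Proposition~2.

\begin{observation}\label{obs:fb}
If $w$ and $\tw$ are first-best contracts for $p$ and $\tp$, then $\tw_s<w_s$ and $\tw_{s'}>w_{s'}$.
\end{observation}

\begin{proof}
If $\tw_s\geq w_s$, the multiplier is strictly larger under $\tp$. Since $\tp_t\leq p_t$ for $t\neq s$, every other wage then rises strictly, and \eqref{eq:IR} cannot bind at both contracts. For the second inequality, exchange $(p,s)$ with $(\tp,s')$.
\end{proof}

\section{Moral Hazard with Asymmetric Information}

With a hidden action, an optimal contract minimizes $p\cdot w$ subject to \eqref{eq:IR} and
\begin{equation}\label{eq:IC}
\sum_t\pi_t\ell_t u(w_t)\geq c. \tag{IC}
\end{equation}
Neither constraint involves $p$.

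\subsection{Two Actions and $S$ States}

In the variables $v_t=u(w_t)$, the constraints are affine and the objective is differentiable and strictly convex on an open convex set. There is therefore at most one optimum, and the Kuhn--Tucker conditions characterize it. A feasible contract is optimal if and only if
\begin{equation}\label{eq:FOC}
\frac{p_t}{\pi_t u'(w_t)}=\lambda+\mu\ell_t\qquad (t=1,\dots,S) \tag{FOC}
\end{equation}
for multipliers $\lambda,\mu\geq0$ on \eqref{eq:IR} and \eqref{eq:IC}, each of which vanishes if its constraint is slack. Multiplying by $\pi_t$ and summing gives $\lambda>0$, so \eqref{eq:IR} always binds.

DKR's monotonicity result, their Proposition~3, follows by the usual likelihood ratio argument. It is not used in the comparative statics.

\begin{proposition}\label{prop:mono}
Assume MLRP. (1) When $\pi\mlr p$, the optimal wage is nondecreasing in output. (2) When $p\mlr\pi$, it need not be monotone.
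\end{proposition}

\begin{proof}
(1) By \eqref{eq:FOC}, $1/u'(w_t)=(\pi_t/p_t)(\lambda+\mu\ell_t)$. Both factors are positive and nondecreasing in $t$, and $1/u'$ is strictly increasing.

(2) Take
\begin{equation}\label{eq:data}
u(x)=-e^{-x},\quad \pi=\tfrac13(1,1,1),\quad \eta=\tfrac1{12}(7,4,1),\quad\text{so that}\quad \ell=(-\tfrac34,0,\tfrac34).
\end{equation}
Let $p=\frac1{10}(2,3,5)$, $c=1/360$ and $\bar u=-13/216$. At $w=(\ln15,\ln20,\ln18)$ both constraints bind, and \eqref{eq:FOC} holds with $\lambda=18$ and $\mu=12$.
\end{proof}

\subsection{Comparative Statics in the 2-by-3 Case}

From now on, $w$ and $\tw$ are the optimal contracts for the beliefs $p$ and $\tp$ in \eqref{eq:shift}. Put
\[
x_t=\pi_t\bigl(u(\tw_t)-u(w_t)\bigr),
\]
which has the sign of the wage change $\tw_t-w_t$.

\begin{proposition}[Wage responses with three states]\label{prop:main}
Let $S=3$, let $k$ be the state other than $s$ and $s'$, and suppose both constraints bind at $w$ and at $\tw$.
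\begin{enumerate}
\item[(1)] Suppose $\ell_k$ is not strictly between $\ell_s$ and $\ell_{s'}$, as holds for adjacent $s,s'$ under MLRP. Then $\tw_s\leq w_s$ and $\tw_{s'}\geq w_{s'}$. Both inequalities are strict if also $\ell_k\notin\{\ell_s,\ell_{s'}\}$, as holds under strict MLRP.
\item[(2)] Suppose $\ell_k$ is strictly between $\ell_s$ and $\ell_{s'}$. Then the wages in $s$ and $s'$ both rise strictly or both fall strictly, unless $\tw=w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both contracts are feasible under both beliefs, so $p\cdot w\leq p\cdot\tw$ and $\tp\cdot\tw\leq\tp\cdot w$. Adding and dividing by $\varepsilon$ gives
\begin{equation}\label{eq:A}
\tw_s-w_s\leq\tw_{s'}-w_{s'}. \tag{A}
\end{equation}
The binding constraints give $\sum_t x_t=0$ and $\sum_t\ell_tx_t=0$, and hence
\begin{equation}\label{eq:B}
(\ell_s-\ell_k)\,x_s+(\ell_{s'}-\ell_k)\,x_{s'}=0. \tag{B}
\end{equation}

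(1) The coefficients in \eqref{eq:B} have the same weak sign and are not both zero, so $x_s$ and $x_{s'}$ are neither both positive nor both negative. By \eqref{eq:A}, $x_s>0$ would make both positive, and $x_{s'}<0$ would make both negative. Thus $x_s\leq0\leq x_{s'}$.

For strictness, suppose both coefficients are nonzero and one of $x_s,x_{s'}$ vanishes. Then so does the other, and so does $x_k$, whence $\tw=w$. Subtracting \eqref{eq:FOC} for $p$ from \eqref{eq:FOC} for $\tp$ now gives an affine function that is positive at $\ell_s$, negative at $\ell_{s'}$ and zero at $\ell_k$. This puts $\ell_k$ strictly between $\ell_s$ and $\ell_{s'}$, a contradiction.

(2) The coefficients in \eqref{eq:B} have opposite signs, so $x_s$ is a positive multiple of $x_{s'}$. If both vanish, so does $x_k$.
\end{proof}

\textbf{Remark 1:} DKR also find that $w_1$ rises when $(s,s')=(2,3)$. Their calculation uses strict MLRP, under which this too is immediate. Eliminating $x_2$ from the two constraints gives $(\ell_2-\ell_1)x_1=(\ell_3-\ell_2)x_3$, so $w_1$ always moves with $w_3$. Ties in the likelihood ratio can rule out strictness: if $\ell_k=\ell_s$, then \eqref{eq:B} forces $\tw_{s'}=w_{s'}$, and symmetrically if $\ell_k=\ell_{s'}$.

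\textbf{Remark 2:} Inequality \eqref{eq:A} uses only that the feasible set is independent of $p$. The wage \emph{difference} $w_s-w_{s'}$ is therefore nonincreasing in $\varepsilon$ for every pair of states, with any number of states and actions.

The contract can indeed change in case (2), so DKR's conclusion does not hold for all pairs.

\begin{example}\label{ex:counter}
Use \eqref{eq:data} with $c=1/70$ and $\bar u=-16/315$. Both constraints bind exactly when
\begin{equation}\label{eq:bind}
e^{-w_1}+e^{-w_2}+e^{-w_3}=\tfrac{23}{210},\qquad e^{-w_1}-e^{-w_3}=\tfrac{12}{210},
\end{equation}
and \eqref{eq:FOC} reads $3p_te^{w_t}=\lambda+\mu\ell_t$. Start from common beliefs and move probability $2/9$ from state $3$ to state $1$:
\[
\begin{array}{c|c|c|c|c}
\text{principal's belief} & (e^{w_t})_t & (3p_te^{w_t})_t & \lambda & \mu\\ \hline
(3,3,3)/9 & (14,42,70) & (14,42,70) & 42 & 112/3\\
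(5,3,1)/9 & (15,30,105) & (25,30,35) & 30 & 20/3
\end{array}
\]
Each row satisfies \eqref{eq:bind} and \eqref{eq:FOC} with positive wages and multipliers, and so gives the unique optimum. In each row $\pi\mlr p\mlr\eta$, so DKR's ranking assumptions hold with $\pi^P(L)=\eta$. State $1$ gains probability, yet its wage rises from $\ln14$ to $\ln15$.
\end{example}

The Appendix shows that the same happens for arbitrarily small reallocations. By Observation~\ref{obs:fb}, the reversal is due to the incentive constraint.

\subsection{On Going Beyond Three Outcomes}

With more states, the constraints no longer yield a relation between just two wages. One can instead combine them with weights taken from the change in the multipliers. The sign of that change, which is the obstacle DKR identify, never has to be determined.

\begin{proposition}\label{prop:many}
Let $S\geq3$, and suppose no $\ell_t$ lies strictly between $\ell_s$ and $\ell_{s'}$, as holds for adjacent $s,s'$ under MLRP. Then $\tw_s\leq w_s$ and $\tw_{s'}\geq w_{s'}$, whether or not \eqref{eq:IC} binds at either contract. Both inequalities are strict if $\ell_1,\dots,\ell_S$ are distinct.
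\end{proposition}

\begin{proof}
Exchanging $(p,s)$ with $(\tp,s')$ turns one inequality into the other, so it suffices to treat state $s$. Subtract the first-order conditions and set
\[
g_t=\frac{\tp_t}{\pi_tu'(\tw_t)}-\frac{p_t}{\pi_tu'(w_t)}
=(\widetilde\lambda-\lambda)+(\widetilde\mu-\mu)\ell_t .
\]
By the first expression, $g_t$ has the sign of $x_t$ for $t\neq s,s'$. By the second, no $g_t$ lies strictly between $g_s$ and $g_{s'}$.

Let $\sigma,\widetilde\sigma\geq0$ be the slacks in \eqref{eq:IC} at $w$ and $\tw$. Then $\sum_t\ell_tx_t=\widetilde\sigma-\sigma$, while $\sum_tx_t=0$ because \eqref{eq:IR} binds. Put $b=\min\{0,g_{s'}\}$. Since $\mu\sigma=\widetilde\mu\widetilde\sigma=0$,
\begin{equation}\label{eq:sum}
\sum_t(g_t-b)x_t=(\widetilde\mu-\mu)(\widetilde\sigma-\sigma)=-\widetilde\mu\sigma-\mu\widetilde\sigma\leq0 .
\end{equation}

Suppose $x_s\geq0$, so that $g_s>0$. Every term on the left of \eqref{eq:sum} is then nonnegative:
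\begin{itemize}
\item For $t=s$, this holds because $g_s-b>0$.
\item For $t=s'$, the term is zero if $g_{s'}\leq0$. If $g_{s'}>0$, then $\tp_{s'}<p_{s'}$ forces $x_{s'}>0$, and the term is positive.
\item For any other $t$, a negative term requires $b<g_t<0$. This would give $g_{s'}<g_t<g_s$, which is impossible.
\end{itemize}
Hence every term vanishes, and in particular $x_s=0$. This rules out $x_s>0$ and proves the weak inequality.

Now let the $\ell_t$ be distinct, and continue to suppose $x_s\geq0$. As the term for $s'$ vanishes, $b=g_{s'}<g_s$. Thus $\widetilde\mu\neq\mu$, and $g_t\neq b$ for all $t\neq s'$. It follows that $x_t=0$ for all $t\neq s'$, and then $x_{s'}=0$ as well. But $\tw=w$ gives $g_{s'}<0=g_k<g_s$ for any third state $k$, a contradiction. So $x_s<0$.
\end{proof}

\section{Conclusions}

The effect of the principal's beliefs on wages can be signed without computing the optimal contract. With two actions, MLRP and interior contracts, a transfer of probability between adjacent states weakly lowers the wage in the state that gains probability and weakly raises it in the other. With three states and binding constraints, this follows from \eqref{eq:A} and \eqref{eq:B} alone. For states that are not adjacent, the wage difference still moves weakly in the predicted direction, but the individual wages need not.

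Two questions are not answered here: which further conditions would sign individual wages for distant states when $S>3$, and how individual wages respond when there are several incentive constraints.

\appendix

\section{Appendix: Small reallocations in Example~\ref{ex:counter}}

For $\tau\in[0,1]$, define
\[
(e^{-w_1},e^{-w_2},e^{-w_3})=\frac{(15-\tau,\;5+2\tau,\;3-\tau)}{210},
\qquad
\varepsilon(\tau)=\frac{\tau(31-3\tau)}{18(5+2\tau)} .
\]
These contracts satisfy \eqref{eq:bind}. The derivative of $\varepsilon$ has the sign of $155-30\tau-6\tau^2>0$, so $\varepsilon$ increases from $0$ to $2/9$. For $p=(\frac13+\varepsilon,\frac13,\frac13-\varepsilon)$ one has
\[
p_1=\frac{(15-\tau)(2+3\tau)}{18(5+2\tau)},\qquad
p_3=\frac{(3-\tau)(10-3\tau)}{18(5+2\tau)},
\]
and therefore
\[
(3p_te^{w_t})_t=\frac{35}{5+2\tau}\,(2+3\tau,\;6,\;10-3\tau).
\]
This is \eqref{eq:FOC} with the positive multipliers
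\[
\lambda=\frac{210}{5+2\tau},\qquad \mu=\frac{140(4-3\tau)}{3(5+2\tau)} .
\]
Each contract is thus optimal for the corresponding belief, and $w_1$ is strictly increasing in $\varepsilon$ on all of $[0,2/9]$.

\end{document}
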